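# How Much Does Equity Add to the Cost of Ending Poverty?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least cost of reaching a target poverty rate when transfers are based on imperfect proxies and must be weakly equitable. We construct an explicit weakly equitable policy family that, in every population, with $\beta$ times the budget of any other policy, leaves at most $\beta/(\beta-1)$ times as many people poor. No weakly equitable family can guarantee more, and poverty gap minimization has no guarantee of this kind. Under regular lower tails, the new family is asymptotically optimal among all policies as poverty vanishes. It can be learned from quantile regressions, without density estimation. For linear benefit formulas, improving on the same trade-off is NP-hard even when equity is ignored.

## 1 Introduction

The goal of ending extreme poverty is stated as a headcount. Sahoo, Blumenstock, Niehaus, Selker and Wager (2026), henceforth SBNSW, recently put a price on it. They estimate that transfers based on verifiable proxies could bring the poverty rate to 1% in each of 34 countries for \$211 billion a year.

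That figure is the cost of one particular policy, which minimizes the poverty *gap*. The cheapest way to lower the poverty *rate* can pass over the poorest households. SBNSW therefore require *weak equity*: additional money must go at least as much to groups that are unambiguously poorer. They show that gap minimization has this property and rate minimization does not.

This leaves open the problem behind their question, which is to reach a given poverty rate as cheaply as possible subject to weak equity. SBNSW solve it when consumption is observed. With proxies, they show that gap minimization minimizes the highest poverty rate of any subgroup, but this does not bound its cost against that of the cheapest policy. How much must equity cost, and which policy keeps that cost down?

**An Equitable Policy with Cost Guarantees.** Let $t_\lambda(x)$ be the gap-minimizing transfer that leaves at most a fraction $\lambda$ of households with proxies $x$ in poverty. We propose the *envelope policy*
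$$\varphi_\tau(x)=\min_{0\le\lambda\le1}\{t_\lambda(x)+\tau\lambda\},$$
with $\tau$ chosen to spend the budget. These policies form a weakly equitable family, and we establish three facts about its cost.

First, it attains the exact worst-case price of equity. An equitable planner with $\beta$ times the budget of an unconstrained planner can always come within a factor $K$ of the latter's poverty rate if and only if
$$\frac1\beta+\frac1K\le1. \tag{1}$$
The envelope family achieves all these pairs at once (Theorems 1 and 2). Gap minimization achieves no finite pair, and neither does any other loss that SBNSW prove equitable (Proposition 3).

Second, in any given population, the envelope family's proportional cost premium is at most the elasticity of the unconstrained cost with respect to the poverty target. If conditional densities increase below the poverty line, it comes within a factor of two of the lowest possible poverty rate with no extra budget.

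Third, with finitely many household types and regular lower tails, equity is asymptotically free. As poverty vanishes, the ratio of the envelope policy's poverty rate to the lowest rate attainable on the same budget tends to one. For gap minimization in the lognormal model, this ratio tends to the exponential of the Theil index of predicted consumption (Theorem 4).

**Learning and Computing the Transfers.** SBNSW minimize the rate by estimating conditional densities, and attribute its weak empirical performance to that step. We show that the step can be avoided. Any quantile regression method yields an approximation to the envelope policy, and to the unconstrained optimum, with errors controlled by its excess pinball risk (Theorem 5). For linear benefit formulas a computational barrier remains, and its location is again exactly (1) (Theorem 6).

**Related Work.** One strand of earlier work concerns the design of transfers. The conflict between the headcount and equity goes back to Sen (1976) and Bourguignon and Fields (1990). Kanbur (1987), Ravallion and Chao (1989) and Glewwe (1992) minimize poverty indices under limited information, and Yamin (2026) treats noisy income estimates by empirical Bayes. Our model and equity criterion are those of SBNSW.

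A second strand measures the price of fairness (Bertsimas, Farias and Trichakis, 2011). Closest to us, Elzayn et al. (2019) and Donahue and Kleinberg (2020) divide a resource among groups with random demand. Their objective, utilization, corresponds to closing the poverty gap, and their constraint equalizes service probabilities. Our objective is the nonconvex headcount. The functional $\varphi_\tau$ itself is not new. It is a form of Fréchet's metric for convergence in probability, and $c-\varphi_\tau$, with $c$ the poverty line, is a benchmark-loss value-at-risk (Bignozzi, Burzoni and Munari, 2020; Chambers et al., 2025). To our knowledge, its use as a transfer rule and the guarantees below are new.

A third strand is chance-constrained optimization. Tuning gap minimization to hit a poverty rate is an instance of the ALSO-X method analyzed by Jiang and Xie (2022). Xie and Ahmed (2020) attain the trade-off (1) for covering problems by rescaling a convex relaxation, with no equity requirement, and prove a single-criterion inapproximability result. Theorem 6 shows that their entire trade-off curve is optimal. Finally, Steinwart and Christmann (2011) convert excess pinball risk into quantile error under conditions on the mass near the quantile. Theorem 5 needs no such condition.

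## 2 Equitable Targeting of the Poverty Rate

A household has proxies $X\in\mathcal X$, which we call its type, and consumption $Y\ge0$. The poverty line is $c>0$. Let $F_x$ and $q_x$ be the distribution and quantile functions of $Y$ given $X=x$. The poverty rate of type $x$ after a transfer $s$ is
$$S_x(s)=\mathbb P[Y+s<c\mid X=x].$$

**Assumption 1 (Imperfect Proxies).** Every $F_x$ is continuous on $\mathbb R$ and strictly increasing on $[0,c]$.

This is weaker than the assumption of the same name in SBNSW. A policy $h$ assigns a transfer $h(x)\ge0$ to each type. Its cost and poverty rate are
$$C(h)=\mathbb E[h(X)],\qquad R(h)=\mathbb E[S_X(h(X))].$$
Our benchmarks are
$$C^*(\varepsilon)=\inf\{C(h):R(h)\le\varepsilon\},\qquad R^*(B)=\inf\{R(h):C(h)\le B\}.$$
Benchmark policies face no equity constraint and may use lotteries, so $C^*$ is convex. A *policy family* specifies a deterministic policy $t(\cdot;B)$ of cost at most $B$ for each $B\in[0,c)$. A budget of $c$ ends poverty through a universal transfer.

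**Definition 1 (Weak Equity; SBNSW, Definition 4).** A family is weakly equitable if the following holds for all $B'\le B$ and all $x,x'$. If the law of $Y+t(X;B')$ given $X=x$ is first-order stochastically dominated by its law given $X=x'$, then
$$t(x;B)-t(x;B')\ge t(x';B)-t(x';B').$$

**Example 1 (Gap Minimization).** The policies that minimize $\mathbb E[(c-Y-t(X))_+]$ under a budget are $t_\lambda(x)=(c-q_x(\lambda))_+$ for $\lambda\in[0,1]$ (SBNSW, Lemma 4). Equivalently, $t_\lambda(x)$ is the least $s\ge0$ with $S_x(s)\le\lambda$. We write $t^{\rm gap}(\cdot;B)$ for this family.

**Example 2 (Rate Minimization).** Let $h_\tau(x)$ be the smallest minimizer of $s+\tau S_x(s)$ over $s\ge0$. Then $h_\tau$ minimizes $C+\tau R$, so it has the lowest poverty rate possible at its own cost. The parameter $\tau$ is the marginal cost of lifting one more person out of poverty.

Our policy pays the minimum *value* of the problem in Example 2.

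**Definition 2 (Envelope Policy).** For $\tau\ge0$, let
$$\varphi_\tau(x)=\min_{\lambda\in[0,1]}\{t_\lambda(x)+\tau\lambda\}=\min_{s\ge0}\{s+\tau S_x(s)\}=h_\tau(x)+\tau S_x(h_\tau(x)),$$
and let $V(\tau)=C(\varphi_\tau)$. The envelope family is $t^{\rm env}(\cdot;B)=\varphi_{\tau(B)}$, where $V(\tau(B))=B$.

Each type thus receives its rate-minimizing transfer, plus compensation at price $\tau$ for the risk of poverty that this transfer leaves. Types that rate minimization abandons in poverty receive the most compensation.

**Example 3 (Full Information).** If $X=Y$, the formula gives $\varphi_\tau(y)=\min\{(c-y)_+,\tau\}$. When $Y$ has a positive density on $(0,c)$, this is the oracle family of SBNSW (Lemma 9). It minimizes the poverty rate among weakly equitable families that are continuous in the budget.

### 2.1 The Price of Equity

**Theorem 1.** *Under Assumption 1, the envelope family is well defined, continuous in the budget, and weakly equitable. Moreover:*

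*(a) For every budget $B$ and every policy $h$ with $C(h)<B$,*
$$R(t^{\rm env}(\cdot;B))\le\frac{R(h)}{1-C(h)/B}.$$

*(b) Let $0<\varepsilon<\mathbb P[Y<c]$, and let $-\tau$ be the right derivative of $C^*$ at $\varepsilon$. Then*
$$R(\varphi_\tau)\le\varepsilon\qquad\text{and}\qquad C(\varphi_\tau)=C^*(\varepsilon)+\tau\varepsilon.$$

*(c) If every $F_x$ has a nondecreasing density on $(0,c)$, then $R(t^{\rm env}(\cdot;B))\le2R^*(B)$ for every $B$.*

Part (a) gives every pair in (1). For instance, reaching 1% equitably never costs more than twice the unconstrained cost of reaching 0.5%. In part (b), the proportional premium $\tau\varepsilon/C^*(\varepsilon)$ is the elasticity of the cost curve. Under full information this premium is unavoidable. In Example 3, with $D=(c-Y)_+$ and $\mathbb P[D>\tau]=\varepsilon$, we have $C^*(\varepsilon)=\mathbb E[D\,\mathbf 1\{D\le\tau\}]$, and the oracle costs exactly $\tau\varepsilon$ more.

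The constants in (a) and (c) cannot be improved, even by a family designed for one population and one budget.

**Theorem 2.** *Let $\delta>0$. There are two-type populations satisfying Assumption 1 with the following properties.*

*(a) For any prescribed $\theta\in(0,1)$, there are a population, a budget $B$ and a policy $h$ with $C(h)=\theta B$ such that every weakly equitable family has*
$$R(t(\cdot;B))\ge\Big(\frac1{1-\theta}-\delta\Big)R(h),\qquad R(h)>0.$$

*(b) There are a population with nondecreasing conditional densities on $(0,c)$ and a budget $B$ such that every weakly equitable family has $R(t(\cdot;B))\ge(2-\delta)R^*(B)$.*

One might hope to obtain similar guarantees by minimizing a convex poverty measure. The next result rules this out for every loss covered by Theorem 2 of SBNSW.

**Proposition 3.** *Let $L$ be the gap loss $(c-y)_+$, or any convex, nonincreasing, Lipschitz loss on $\mathbb R_+$ that is not affine on $[0,c]$. For all $\beta>1$ and $\delta>0$, there is a two-type population satisfying Assumption 1, with nondecreasing conditional densities on $(0,c)$, in which a universal transfer $a$ achieves a poverty rate of at most $\delta$, while any minimizer of $\mathbb E[L(Y+t(X))]$ with budget $\beta a$ leaves a rate of at least $1-\delta$.*

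### 2.2 Approaching Zero Poverty

These bounds concern the worst case. Near the end of poverty the envelope family does much better. To see why, suppose $F_x(y)=(y/m_x)^k$ on $[0,c]$ with $k>1$, and that $h_\tau>0$ for all types. Rate minimization equalizes the densities at the cutoffs $c-h_\tau(x)$. The compensation multiplies every cutoff by $1-1/k$, which keeps the densities equal. So the envelope policy is itself exactly rate-minimizing. An asymptotic version holds much more widely.

**Assumption 2 (Regular Lower Tails).** There are finitely many types, each with positive probability. Each $q_x$ is continuously differentiable on some interval $(0,u_0)$, with positive derivative. For some $\kappa_x\in(0,1]$ and all $z>0$, we have $q_x'(zu)/q_x'(u)\to z^{-\kappa_x}$ as $u\downarrow0$.

Lognormal distributions satisfy this with $\kappa_x=1$. A continuous density asymptotic to a multiple of $y^{k-1}$ at zero, with $k>1$, satisfies it with $\kappa_x=1-1/k$. Different types may have different tails.

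**Theorem 4.** *Under Assumptions 1 and 2,*
$$\lim_{B\uparrow c}\frac{R(t^{\rm env}(\cdot;B))}{R^*(B)}=1.$$
*If $Y=m(X)\xi$, where $\xi$ is lognormal and independent of $X$ and $\mathbb E[m(X)]=1$, then*
$$\lim_{B\uparrow c}\frac{R(t^{\rm gap}(\cdot;B))}{R^*(B)}=e^{T},\qquad T=\mathbb E[m(X)\log m(X)].$$

The second model is the usual Gaussian regression for log consumption. In it, $T>0$ whenever the proxies are informative.

## 3 Learning and Computation

### 3.1 Learning from Quantile Regressions

Fix $\gamma\in(0,1/6]$ and a grid $\Lambda=\{(1+\gamma)^{-j}:0\le j\le J\}$ with smallest element $\lambda_0$. For each $\lambda\in\Lambda\setminus\{1\}$, let $\hat q_\lambda(x)$ be any estimate of $q_x(\lambda)$, such as a neural network fitted to a survey. Let $\mathcal E_\lambda$ be its excess population risk under the pinball loss $(q-y)_++\lambda(y-q)$, and put
$$\Delta=\sum_{\lambda\in\Lambda\setminus\{1\}}\mathcal E_\lambda/\lambda.$$
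Set $\hat t_\lambda=(c-\hat q_\lambda)_+$ and $\hat t_1=0$. Let $\hat\lambda(x)$ minimize $\hat t_\lambda(x)+(1+2\gamma)\tau\lambda$ over $\Lambda$, and define
$$\hat\varphi=\hat t_{\hat\lambda}+(1+2\gamma)\tau\hat\lambda,\qquad \hat h=\hat t_{\hat\lambda}+\gamma\tau\hat\lambda.$$

**Theorem 5.** *Under Assumption 1, for any fitted quantiles and every $\tau>0$,*
$$\begin{aligned}
R(\hat\varphi)&\le R(\varphi_\tau)+2\Delta/(\gamma^2\tau),\\
\mathbb E|\hat\varphi(X)-\varphi_\tau(X)|&\le5\gamma V(\tau)+2\tau\lambda_0+2\Delta/\gamma^2,\\
C(\hat h)+\tau R(\hat h)&\le(1+5\gamma)\min_h\{C(h)+\tau R(h)\}+2\tau\lambda_0+3\Delta/\gamma.
\end{aligned}$$

The second line bounds both the cost overrun and the distance to an exactly equitable policy. The third shows that unconstrained rate minimization also reduces to quantile regression. The term $\gamma\tau\hat\lambda$ acts as a safety margin, which is why no smoothness or density bound is needed. Since the inequalities hold for all $\tau$ at once, $\tau$ may be tuned on census covariates to meet a budget.

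### 3.2 Linear Benefit Formulas

Programs often add up benefits attached to household characteristics. Consider a finite list of households with rational features $x_i\in\mathbb R_+^p$ and rational shortfalls $D_i=(c-Y_i)_+$. A *formula* is a policy $x\mapsto w\cdot x$ with $w\in\mathbb R^p_+$.

A $(\beta,K)$-approximation algorithm receives the list and a pair $(B,\varepsilon)$ such that some formula has $C\le B$ and $R\le\varepsilon$. It must return a formula with $C\le\beta B$ and $R\le K\varepsilon$. No equity constraint is imposed.

**Theorem 6.** *Fix rational $\beta,K>1$. Unless $\mathrm P=\mathrm{NP}$, a polynomial-time $(\beta,K)$-approximation algorithm exists if and only if $1/\beta+1/K\le1$.*

The algorithm is due to Xie and Ahmed (2020), and our contribution is the converse. The threshold matches Theorem 2 for a simple reason. In both hard cases, money lowers the headcount only if it is concentrated on some of the poor. Equity forbids this in the first case, and in the second no efficient algorithm can find a formula that does it.

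## 4 Discussion & Implications

The envelope policy brackets the cost of a poverty target. Every policy with rate at most $\varepsilon$ costs at least $V(\tau)-\tau\varepsilon$, for any $\tau$. At the $\tau$ of Theorem 1(b) this lower bound is exact, and an equitable policy reaches the target for $V(\tau)$. Both numbers depend only on conditional quantiles, the objects SBNSW already estimate.

The construction also applies to other poverty measures. Let $L$ be any bounded nonincreasing loss on $\mathbb R$ that is positive below $c$ and zero from $c$ on, and redefine $S_x(s)=\mathbb E[L(Y+s)\mid X=x]$. The proofs of weak equity and of Theorem 1(a) go through unchanged. So every such measure, convex or not, can be pursued equitably within the trade-off (1).

Our results have limits. The envelope family is optimal in the worst case and asymptotically, but we do not claim that it is the cheapest equitable family in every population. The learned policy is close to an equitable one and need not be exactly equitable. Proposition 3 concerns the headcount only, and a planner who cares about the depth of poverty may still prefer gap minimization. We have not evaluated the envelope policy on survey data, so its effect on the \$211 billion estimate remains an empirical question.

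## A Proofs

### A.1 Proof of Theorem 1

**Preliminaries.** The function $S_x$ is continuous and nonincreasing, positive below $c$, and zero from $c$ on. So $s+\tau S_x(s)$ attains its minimum over $s\ge0$ in $[0,c]$, and $h_\tau$ and $\varphi_\tau$ are measurable.

As a function of $\tau$, $\varphi_\tau(x)$ is concave, nondecreasing and 1-Lipschitz. It starts at $0$ and tends to $c$. The same is true of $V$, which is therefore strictly increasing while it is below $c$. Hence $\tau(B)$ is well defined, continuous and increasing on $[0,c)$.

Minimizing type by type gives
$$V(\tau)=\min_h\{C(h)+\tau R(h)\}=C(h_\tau)+\tau R(h_\tau), \tag{2}$$
where the minimum includes lotteries. Since $\varphi_\tau\ge h_\tau$, we also have
$$\tau R(\varphi_\tau)\le\tau R(h_\tau)\le V(\tau). \tag{3}$$

**Weak equity.** Let $\tau\le\tau'$, $a=\varphi_\tau(x)$ and $a'=\varphi_\tau(x')$. Suppose $x$ is dominated by $x'$ after these transfers, so that $S_x(a+r)\ge S_{x'}(a'+r)$ for all real $r$. We must show that
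$$\varphi_{\tau'}(x)-a\ge\varphi_{\tau'}(x')-a'.$$
Put $s=h_{\tau'}(x)$ and $s'=s-a+a'$, so that $S_{x'}(s')\le S_x(s)$.

If $s'\ge0$, then
$$\varphi_{\tau'}(x')-a'\le s'-a'+\tau'S_{x'}(s')\le s-a+\tau'S_x(s)=\varphi_{\tau'}(x)-a.$$

If $s'<0$, then $S_x(s)\ge S_{x'}(0)$. Because $a\le s+\tau S_x(s)$,
$$\varphi_{\tau'}(x)-a\ge(\tau'-\tau)S_x(s)\ge(\tau'-\tau)S_{x'}(h_\tau(x'))\ge\varphi_{\tau'}(x')-a'.$$
The last step uses $h_\tau(x')$ as a candidate in the minimum defining $\varphi_{\tau'}(x')$.

**Part (a).** Let $\tau=\tau(B)$. By (2), $B-C(h)\le\tau R(h)$. Multiplying by $R(\varphi_\tau)$ and applying (3) gives $R(\varphi_\tau)\,(B-C(h))\le B\,R(h)$.

**Part (b).** Let $R_0=\mathbb P[Y<c]$. If $C(h_n)\to0$, then $h_n(X)\to0$ in probability, so $R(h_n)\to R_0$. Thus $C^*(\varepsilon)>0=C^*(R_0)$, and convexity gives $0<\tau<\infty$. By (2) and convexity,
$$V(\tau)=\inf_u\{C^*(u)+\tau u\}=C^*(\varepsilon)+\tau\varepsilon.$$
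For $\tau'>\tau$, (2) gives both
$$V(\tau')\le C^*(\varepsilon)+\tau'\varepsilon=V(\tau)+(\tau'-\tau)\varepsilon$$
and
$$V(\tau)\le C(h_{\tau'})+\tau R(h_{\tau'})=V(\tau')-(\tau'-\tau)R(h_{\tau'}).$$
Hence $R(\varphi_{\tau'})\le R(h_{\tau'})\le\varepsilon$. Let $\tau'\downarrow\tau$ and use dominated convergence.

**Part (c).** The case $B=0$ is trivial, so let $\tau=\tau(B)>0$. Write $\varphi=\varphi_\tau(x)$. We claim that
$$\varphi+\tau S_x(\varphi)\le s+2\tau S_x(s)\qquad\text{for all }s\ge0.$$
For $s\le\varphi$, add the inequalities $\varphi\le s+\tau S_x(s)$ and $\tau S_x(\varphi)\le\tau S_x(s)$. For $s>\varphi$, note that $S_x$ is convex on $[0,\infty)$. So $s+\tau S_x(s)$ is nondecreasing to the right of its minimizer $h_\tau(x)\le\varphi$, and the claim follows.

Now take $s=h(X)$ with $C(h)\le B$. Taking expectations gives $B+\tau R(\varphi_\tau)\le B+2\tau R(h)$. ∎

### A.2 Proof of Theorem 2

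Let types 1 and 2 have probabilities $\rho$ and $1-\rho$, consumption in $[0,c]$, and
$$S_2(s)=(1-s/c)_+,\qquad S_1(s)=S_2(s)\,\big(\eta+(1-\eta)g(s/a)\big),\qquad s\ge0.$$
Here $a,\eta>0$ are small, and $g$ is continuously differentiable and nonincreasing, with $g(0)=1$ and $g=0$ on $[1,\infty)$. Both types have continuous positive densities on $(0,c)$. Since $S_2\ge S_1$, type 2 is poorer.

The policy $h$ that gives $a$ to type 1 and nothing to type 2 has cost $\rho a$, and $1-\rho\le R(h)\le1-\rho+\eta$.

Consider a weakly equitable family at budget $B=ba$, where $b\in(0,1)$. Definition 1 with $B'=0$ gives $t(1;B)\le t(2;B)$. The budget then forces $t(1;B)\le ba$ and $t(2;B)\le ba/(1-\rho)$. As $a,\eta\to0$, uniformly over such families,
$$\frac{R(t(\cdot;B))}{R(h)}\ge\frac{\rho g(b)+1-\rho}{1-\rho}-o(1). \tag{4}$$

For (a), take $g=1$ on $[0,b]$ and $\rho=\theta b$. Then $C(h)=\theta B$, and the fraction on the right of (4) is $1/(1-\theta b)$. Choose $b$ close to 1.

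For (b), take $b=\rho$ and $g(z)=(1-z)_+^k$ with $k>1$. Then $S_1$ is a product of nonnegative, nonincreasing convex functions, so it is convex. Both densities are therefore nondecreasing. Also $C(h)=B$, so $R^*(B)\le R(h)$. The fraction on the right of (4) is $1+\rho(1-\rho)^{k-1}$. Choose $\rho$ close to 1, and then $k$ close to 1. ∎

### A.3 Proof of Proposition 3

Use the population of Section A.2 with $g(z)=(1-z)^2_+$ and $1-\rho\le\delta/2$. The universal transfer $a$ leaves a rate of at most $1-\rho+\eta\le\delta$ for small $\eta$. We show that the rate of a loss minimizer with budget $\beta a$ tends to 1 as $a,\eta\to0$.

For the gap loss, the minimizer is some $t_\lambda$. It has rate $\lambda$ and costs at least $(1-\rho)c(1-\lambda)$. Hence $\lambda\ge1-\beta a/((1-\rho)c)\to1$.

For the other losses, let $\ell$ be the Lipschitz constant and $L'_-$ the left derivative. At most a fraction $\eta$ of type 1 lies below $c-a$. So a marginal dollar spent on type 1 lowers the loss by at most $\eta\ell+|L'_-(c-a)|$, which tends to $|L'_-(c)|$.

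A marginal dollar spent on type 2, at transfer $s\le\beta a/(1-\rho)$, lowers the loss by $(L(s)-L(c+s))/c$, which tends to $(L(0)-L(c))/c$. This limit is strictly larger than $|L'_-(c)|$, because $L$ is convex and not affine on $[0,c]$. So for small $a$ and $\eta$, any minimizer gives nothing to type 1 and $O(a)$ to type 2. Its rate tends to 1. ∎

### A.4 Proof of Theorem 4

We use two standard facts (Bingham, Goldie and Teugels, 1987, Theorems 1.5.2 and 1.5.12). The limit defining regular variation holds locally uniformly. A function $f$ that is regularly varying at infinity with index $\kappa>0$ has an asymptotic inverse $f^{\leftarrow}$, regularly varying with index $1/\kappa$, such that $f^{\leftarrow}(f(w))\sim w$.

By the first fact, as $u\downarrow0$ and locally uniformly in $z>0$,
$$\frac{q_x(zu)-q_x(u)}{u\,q_x'(u)}\to\int_1^z v^{-\kappa_x}\,dv. \tag{5}$$

**The rate of the envelope policy.** Substituting $s=c-q_x(u)$ gives
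$$c-\varphi_\tau(x)=\max_{0\le u\le F_x(c)}\{q_x(u)-\tau u\},$$
and $u_x=S_x(h_\tau(x))\le c/\tau$ is a maximizer. Since $q_x'(u)\to\infty$ as $u\downarrow0$, the maximum is positive and $u_x>0$. Thus $B\uparrow c$ corresponds to $\tau\to\infty$, and $q_x'(u_x)=\tau$ for large $\tau$. By the second fact, applied to $w\mapsto q_x'(1/w)$, the function $u_x$ is regularly varying in $\tau$ with index $-1/\kappa_x$.

Let $\kappa=\max_x\kappa_x$ and $U(\tau)=R(h_\tau)=\mathbb E[u_X]$. Then $U$ is regularly varying with index $-1/\kappa$, and types with $\kappa_x<\kappa$ contribute $o(U)$.

The residual rate $r_x=S_x(\varphi_\tau(x))\le u_x$ satisfies
$$q_x(r_x)=q_x(u_x)-u_x\,q_x'(u_x).$$
For types with $\kappa_x=\kappa$, (5) and monotonicity of $q_x$ give $r_x/u_x\to a$, where $\int_1^av^{-\kappa}dv=-1$. Explicitly, $a^{1-\kappa}=\kappa$ if $\kappa<1$, and $a=1/e$ if $\kappa=1$. Therefore $R(\varphi_\tau)\sim aU(\tau)$.

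**A matching lower bound.** Put $b=a^{-\kappa}>1$. In both cases, direct integration gives
$$\int_1^bz^{-1/\kappa}\,dz=\kappa=ab.$$
By (2), $U(\tau)$ is a supergradient of the concave function $V$ at $\tau$. Also by (2), any $h$ with $C(h)\le V(\tau)$ satisfies
$$b\tau R(h)\ge V(b\tau)-V(\tau)=\int_\tau^{b\tau}U(s)\,ds\sim ab\,\tau U(\tau).$$
So $R^*(V(\tau))\ge(1-o(1))\,aU(\tau)$. Since $R^*(V(\tau))\le R(\varphi_\tau)$, the first claim follows.

**Gap minimization.** Here $q_x=m(x)q$, where $q$ is the quantile function of $\xi$, and the limit in (5) is $\log z$. Write $m=m(X)$. For small $\lambda$, the policy $t_\lambda$ has rate $\lambda$ and cost $B=c-q(\lambda)$.

Fix $z>e^{-T}$. The policy $c-m\,q(zm\lambda)$ has rate $z\lambda$. By (5), its cost is
$$B-\lambda q'(\lambda)\,(\log z+T+o(1)),$$
which is eventually below $B$. Thus $\limsup R^*(B)/\lambda\le e^{-T}$.

Conversely, take $\tau=e^Tq'(\lambda)$. Then $q'(u_X)/q'(\lambda)=e^T/m$, so $u_X/\lambda\to me^{-T}$. By (2) and (5),
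$$\begin{aligned}\tau R^*(B)\ge V(\tau)-B&=\mathbb E\big[m\,(q(\lambda)-q(u_X))\big]+\tau\,\mathbb E[u_X]\\&=-\lambda q'(\lambda)\big(\mathbb E[m(\log m-T)]+o(1)\big)+\tau\lambda\,(e^{-T}+o(1)).\end{aligned}$$
The expectation in the last line is zero, so $\liminf R^*(B)/\lambda\ge e^{-T}$. ∎

### A.5 Proof of Theorem 5

We fix $x$, drop it from the notation, and prove pointwise bounds. Up to an additive constant, the conditional pinball risk of the prediction $c-s$ is
$$G_\lambda(s)=\mathbb E[(c-s-Y)_+\mid X=x]+\lambda s.$$
This function is convex, with derivative $\lambda-S(s)$. For $\lambda<1$, let $e_\lambda=G_\lambda(c-\hat q_\lambda)-\min G_\lambda$, and set $e_1=0$. Then $d=\sum_\lambda e_\lambda/\lambda$ has mean $\Delta$.

For $s\ge0$ we have $G_\lambda(\hat t_\lambda)\le G_\lambda(s)+e_\lambda$. For $\lambda<1$ this follows from convexity, because $\hat t_\lambda$ lies between $c-\hat q_\lambda$ and $s$. For $\lambda=1$ it holds because $G_1$ is nondecreasing. The tangent inequality at $s$ now gives
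$$(\hat t_\lambda-s)(\lambda-S(s))\le e_\lambda\le\lambda d\qquad(s\ge0,\ \lambda\in\Lambda). \tag{6}$$

**Upper bound on $\hat\varphi$.** Let $u=S(h_\tau)$. Let $\lambda$ be the smallest grid point that is at least $(1+\gamma)u$, or $\lambda=1$ if there is none. In either case $\lambda\le(1+\gamma)^2u+\lambda_0$.

In the first case $\lambda-u\ge\gamma\lambda/(1+\gamma)$, so (6) with $s=h_\tau$ gives $\hat t_\lambda\le h_\tau+2d/\gamma$. In the second case this bound holds because $\hat t_1=0$. Since $(1+2\gamma)(1+\gamma)^2\le1+5\gamma$,
$$\hat\varphi\le\hat t_\lambda+(1+2\gamma)\tau\lambda\le(1+5\gamma)\varphi_\tau+2\tau\lambda_0+2d/\gamma. \tag{7}$$

**The third inequality.** Applying (6) with $\lambda=\hat\lambda$ and $s=\hat h$ gives
$$\tau\,(S(\hat h)-\hat\lambda)\le d/\gamma. \tag{8}$$
So $\hat h+\tau S(\hat h)\le\hat\varphi+d/\gamma$. Combine this with (7), take expectations, and use (2).

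**The first two inequalities.** Suppose $\hat\varphi<\varphi_\tau$. Then
$$\hat h+(1+\gamma)\tau\hat\lambda=\hat\varphi<\varphi_\tau\le\hat h+\tau S(\hat h).$$
Hence $S(\hat h)>(1+\gamma)\hat\lambda$, and (8) yields $\tau S(\hat h)\le2d/\gamma^2$. Because $\hat\varphi\ge\hat h$, both $\tau S(\hat\varphi)$ and $\varphi_\tau-\hat\varphi$ are then at most $2d/\gamma^2$.

If instead $\hat\varphi\ge\varphi_\tau$, then $S(\hat\varphi)\le S(\varphi_\tau)$, and (7) bounds $\hat\varphi-\varphi_\tau$. Taking expectations over the two cases completes the proof. ∎

## B Technical Proofs

This appendix proves Theorem 6, and its notation is local. The reduction combines three known devices: set systems placed on label cover, as in Feige (1998); concatenation of questions, as in Moshkovitz (2014); and constraints on many separated scales, as in Demaine et al. (2008).

### B.1 Label Cover with Expansion

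A label cover instance is a biregular bipartite multigraph on $\mathcal U\cup\mathcal V$, with label sets $\Sigma$ and $\Gamma$ and a map $\pi_e:\Sigma\to\Gamma$ for each edge. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. The *value* is the largest fraction of edges that a labeling satisfies.

For every $\delta>0$ there are fixed label sets for which it is NP-hard to distinguish value 1 from value at most $\delta$ (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity).

**Lemma 7.** *For any fixed $N$, this remains NP-hard on instances where a uniformly random edge $(u,v)$ satisfies $\operatorname{Var}(\mathbb E[f(u)\mid v])\le\operatorname{Var}(f(u))/N$ for every $f:\mathcal U\to\mathbb R$.*

*Proof.* Replace $\mathcal U$ by $\mathcal U^N$ and $\Sigma$ by $\Sigma^N$. For each tuple $\mathbf u$, position $i$ and old edge $e=(u_i,v)$, create an edge $(\mathbf u,v)$ that applies $\pi_e$ to the $i$-th label. The new graph is biregular, and value 1 is preserved.

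A random new edge consists of a random position, random entries in the other positions, and an independent random old edge. Given a new labeling, fixing the best position and other entries yields an old labeling that does at least as well. So the value does not increase.

Let $f$ have mean zero, and put $f_i=\mathbb E[f\mid u_i]$. These are projections of $f$ onto mutually orthogonal subspaces. Jensen's and Bessel's inequalities give
$$\mathbb E\big[\mathbb E[f\mid v]^2\big]\le\frac1N\sum_i\mathbb E[f_i^2]\le\frac{\mathbb E[f^2]}N.\qquad∎$$

### B.2 A Gap Problem for Formulas

**Lemma 8.** *Fix rational $\rho,\eta\in(0,1)$ with $\eta<\min(\rho,1-\rho)$. For lists in which every shortfall equals 1, it is NP-hard to distinguish these two cases:*

- *some formula has cost $\rho$ and rate $1-\rho$;*
- *every formula of cost at most $1-\eta$ has rate at least $1-\eta$.*

*Proof.* Start from Lemma 7. The integers $Q,J,N$ and the parameter $\delta$ are constants chosen at the end.

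**Construction.** There is one feature for each pair $(u,a)\in\mathcal U\times\Sigma$. A random household is generated as follows.

1. Draw $j\in\{1,\dots,J\}$ and $v\in\mathcal V$ uniformly and independently, and set $k=Q^{2j-1}$.
2. Draw $k$ independent uniform edges $e_l=(u_l,v)$ at $v$.
3. Draw $A\subseteq\Gamma$, including each label independently with probability $\rho$.

The household's $(u,a)$ feature is $k^{-1}\#\{l:u_l=u,\ \pi_{e_l}(a)\in A\}$. So the formula $w$ pays it
$$t=\frac1k\sum_{l=1}^k\sum_{a\in\Sigma}w_{u_l,a}\,\mathbf 1\{\pi_{e_l}(a)\in A\}. \tag{9}$$
All outcome probabilities have a common denominator of polynomial size. Repeating outcomes therefore gives an equally weighted list of polynomial length.

Put $W_u=\sum_aw_{u,a}$, and let $\bar W$ be its average over $\mathcal U$. By biregularity each $u_l$ is uniform, so the formula costs $\rho\bar W$.

**Value 1.** Let $w_{u,a}$ indicate that $a$ is the label of $u$ in a labeling that satisfies every edge. Then $t=1$ if the label of $v$ lies in $A$, and $t=0$ otherwise. The cost is $\rho$ and the rate is $1-\rho$.

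**Value at most $\delta$.** Suppose $\rho\bar W\le1-\eta$, so that $\bar W\le1/\rho$. At scale $j$, call $u$ *light* if $W_u\le k/Q$, *heavy* if $W_u>kQ$, and *medium* otherwise.

By Markov's inequality and a union bound, some $u_l$ is heavy with probability at most $1/(\rho Q)$.

The medium ranges $(Q^{2j-2},Q^{2j}]$ are disjoint across scales. So the medium terms of (9) have total mean at most $1/(\rho J)$. They sum to $\eta/2$ or more with probability at most $2/(\eta\rho J)$.

Now fix $j$, and let $t^\circ$ be the contribution of the light terms to (9). Its mean is at most $1-\eta$. Every light weight is at most $H=Q^{2J}$. We bound the three terms of
$$\operatorname{Var}(t^\circ)=\mathbb E\operatorname{Var}(t^\circ\mid v,A)+\mathbb E\operatorname{Var}\big(\mathbb E[t^\circ\mid v,A]\,\big|\,v\big)+\operatorname{Var}\big(\mathbb E[t^\circ\mid v]\big).$$

*First term.* Given $(v,A)$, the $k$ summands are independent and identically distributed. So this term is at most
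$$\frac1k\,\mathbb E[W_u^2\,\mathbf 1\{u\text{ light}\}]\le\frac{\bar W}{Q}\le\frac1{\rho Q}.$$

*Second term.* We have $\mathbb E[t^\circ\mid v,A]=\sum_{b\in A}\mu_v(b)$, where
$$\mu_v(b)=\mathbb E\Big[\mathbf 1\{u\text{ light}\}\sum_{a:\pi_e(a)=b}w_{u,a}\,\Big|\,v\Big]$$
for a random edge $e=(u,v)$. The variance of this sum over $A$ is at most $\sum_b\mu_v(b)^2\le H\max_b\mu_v(b)$.

Label each $v$ by a maximizer of $\mu_v$. Label each $u$ with $W_u>0$ by $a$ with probability $w_{u,a}/W_u$, and label the rest arbitrarily. In expectation this satisfies at least a fraction $\mathbb E[\max_b\mu_v(b)]/H$ of the edges. That fraction is at most $\delta$, so the second term is at most $H^2\delta$.

*Third term.* Since $\mathbb E[t^\circ\mid v]=\rho\,\mathbb E[W_u\mathbf 1\{u\text{ light}\}\mid v]$, Lemma 7 bounds this term by $H^2/N$.

If $t\ge1$, then a heavy vertex was drawn, or the medium terms sum to at least $\eta/2$, or $t^\circ\ge1-\eta/2$. By Chebyshev's inequality,
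$$\mathbb P[t\ge1]\le\frac1{\rho Q}+\frac2{\eta\rho J}+\frac4{\eta^2}\Big(\frac1{\rho Q}+H^2\delta+\frac{H^2}N\Big).$$
Choose $Q$ and $J$ large, and then $\delta$ small and $N$ large, so that the right side is at most $\eta$. ∎

### B.3 Proof of Theorem 6

Suppose $1/\beta+1/K\le1$. We recall the algorithm of Xie and Ahmed. For a list of $n$ households, solve the linear program that minimizes
$$\frac1n\sum_{i:D_i>0}(1-w\cdot x_i/D_i)_+$$
over formulas of cost at most $B$. Its value is at most $\varepsilon$. Return $\beta w$. A household that stays poor has a summand larger than $1-1/\beta\ge1/K$, so the rate is at most $K\varepsilon$.

Suppose $1/\beta+1/K>1$. Choose a rational $\rho$ with $1-1/K<\rho<1/\beta$, and a rational $\eta>0$ smaller than both $1-\beta\rho$ and $1-K(1-\rho)$. Run a polynomial-time $(\beta,K)$-approximation algorithm on an instance of Lemma 8, with $(B,\varepsilon)=(\rho,1-\rho)$.

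In the first case of the lemma, it returns a formula whose cost and rate are both below $1-\eta$. In the second case no such formula exists. Checking the output therefore distinguishes the two cases, which implies $\mathrm P=\mathrm{NP}$. ∎
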